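# Nearly Optimal Estimation of All First-Order Optimal Transport Sensitivity Indices from One Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithms, how many simulator runs are needed to estimate the first-order squared-Wasserstein sensitivity indices of a black box. Let the simulator be any measurable map into the unit ball of $\mathbb R^d$, and let the input law be known and have a density with respect to the product of its marginals. One randomized design of $N$ runs then estimates the index of every input with mean error of order $(\kappa/N)^{\min\{1/2,\,2/d\}}$, up to a power of $\log N$. The number of inputs does not enter the bound. The coefficient $\kappa$ measures how strongly the input depends on those preceding it, and equals one under independence. Up to logarithms, no adaptive design improves the dependence on $N$, and no design chosen in advance improves the dependence on $\kappa$. For entropic indices with fixed regularization the exponent is $1/2$, even for responses in the unit ball of a Hilbert space. With an additional factor logarithmic in the number of inputs, we obtain simultaneous two-sided confidence bounds at finite sample sizes.

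**Keywords.** Sensitivity Analysis, Optimal Transport, Design of Computer Experiments, Nested Simulation

## 1. Introduction

A simulator that supports a decision may have thousands of uncertain inputs and take minutes for each run. An analyst who is asked which inputs drive the results must answer for all of them from a single budget of runs.

Borgonovo et al. (2024) made this question precise for multivariate responses. They measure the importance of an input by the expected optimal transport (OT) cost between the law of the response and its conditional law given that input. The index is meaningful for dependent inputs, vanishes only under independence, and is maximal only under functional dependence.

They also describe two ways of computing it. Nested simulation freezes one input at a time, so its cost is proportional to the number of inputs. The given-data estimator reuses one Monte Carlo sample for all inputs, by pooling runs with nearby input values. They prove its consistency in an iterated limit and leave finite-sample confidence bounds open. Pooling, however, relies on some regularity of the simulator, which cannot be checked for a black box.

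We show that the analyst need not choose between these drawbacks. We construct one design whose error bound for each input depends neither on the number of inputs nor on the regularity of the simulator. It requires a bounded response and a known input law with a density relative to the product of its marginals. For the squared Wasserstein cost in $\mathbb R^d$, mean error $t$ is reached with

$$\kappa\, t^{-\max\{2,\,d/2\}}$$

runs, up to logarithms, where $\kappa$ is an explicit dependence coefficient. For independent inputs, this is the order needed to estimate a single squared Wasserstein distance. Averaging over the conditioning value and repeating the exercise for every input are thus almost free. For the correlated input law in dimension 9,999 used by Borgonovo et al. (2024), $\kappa\le 9/4$.

The main step is a way of conditioning on all inputs separately with the same runs. Each run shares a random fraction of its coordinates with a random anchor point. For each input, signed weights cancel the effect of the other shared coordinates, with an error that does not grow with their number.

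We then show that the rate is optimal up to logarithms: in $N$ among all designs, and in $\kappa$ among designs chosen in advance. We also show that given-data estimators have no uniform guarantee, and that no method has one without a restriction on input dependence. The upper bound covers groups of inputs of fixed size, entropic indices and the value of information.

## 2. Background

This section fixes the setting (Section 2.1) and reviews related estimation strategies (Section 2.2).

### 2.1. Sensitivity Measures Based on Optimal Transport

The inputs $X=(X_1,\dots,X_n)$ take values in Polish spaces and have marginal laws $\mu_1,\dots,\mu_n$. The response is $Y=g(X,\mathcal E)$, where $g$ is measurable and the noise $\mathcal E$, if present, is drawn independently at each run. We assume that $Y$ lies in the closed unit ball $\mathsf B$ of a separable Hilbert space, and write $\nu$ for its law.

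For a nonempty $A\subseteq\{1,\dots,n\}$, let $\nu_{x_A}$ be the law of $Y$ given $X_A=x_A$. A measurement $\zeta$ of the separation between two laws defines the index

$$\xi_A=\mathbb E\,\zeta(\nu,\nu_{X_A}).$$

We write $\xi_i$ when $A=\{i\}$. The two families of Borgonovo et al. (2024) correspond to

$$K(\nu,\rho)=\inf_\pi\int\mathsf k\,d\pi,\qquad K_\varepsilon(\nu,\rho)=\inf_\pi\Big\{\int\mathsf k\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\nu\times\rho)\Big\},$$

where $\pi$ ranges over couplings of $\nu$ and $\rho$. The quadratic cost $\mathsf k(y,z)=|y-z|^2$ gives $K=W_2^2$. The normalized indices divide $\xi_A$ by a constant that is common to all inputs and can be estimated by ordinary Monte Carlo. We therefore state errors for $\xi_A$.

### 2.2. Designs and Estimators

Wiesel (2022) and Ansari and Wiesel (2026) obtain convergence rates for Wasserstein correlations from independent samples, under regularity assumptions on the conditional laws. Da Veiga et al. (2023) treat variance-based indices from a single sample, also under regularity assumptions. Bücher and Dette (2024) show, for Chatterjee's coefficient, that uniformly valid inference fails without such assumptions.

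The closest precedent for sharing designed runs among inputs is the replicated Latin hypercube (McKay et al. 1999, Mara and Joseph 2008, Tissot and Prieur 2015). Two replicates suffice there because variance-based indices are quadratic in the conditional law. OT indices are not, and call for many runs at each conditioning value. For one input or group at a time, multilevel Monte Carlo reduces the cost of such nested problems (Giles and Goda 2019). Without conditioning, $W_2^2$ can be estimated at rate $N^{-\min\{1/2,2/d\}}$, which is optimal up to logarithms (Chizat et al. 2020, Manole and Niles-Weed 2024).

Besides the multilevel method, we borrow two tools. Coordinate-by-coordinate maximal coupling is familiar from Marton (1986). Combining several noise levels to isolate low-order terms is a form of Richardson extrapolation, used in population recovery (Moitra and Saks 2013) and junta testing (De et al. 2019). To our knowledge, the literature has no guarantee for OT indices that is uniform over both the simulator and the number of inputs.

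## 3. Conditioning on All Inputs with the Same Runs

Section 3.1 describes the indices we can treat, Section 3.2 handles input dependence, and Section 3.3 gives the basic sampling scheme. Proofs are collected in Appendix A.

### 3.1. Regular Separation Measurements

Given a countable class $\mathcal F$ of measurable functions $\mathsf B\to[-1,1]$ that contains the constant 1, put $\|\sigma\|=\sup_{f\in\mathcal F}|\int f\,d\sigma|$ for finite signed measures $\sigma$.

**Definition 1.** We call $\zeta$ *regular of order* $\alpha\in(0,1/2]$ if there are such a class and a constant $C_0\ge1$ with the following properties.

(R1) $|\zeta|\le C_0$, and $|\zeta(\nu,\rho)-\zeta(\nu',\rho')|\le C_0(\|\nu-\nu'\|+\|\rho-\rho'\|)$.

(R2) For all $m$, all $y_1,\dots,y_m\in\mathsf B$ and $w\in\mathbb R^m$, and independent fair signs $\omega_r$,

$$\Big(\mathbb E\Big\|\sum_{r=1}^m\omega_rw_r\delta_{y_r}\Big\|^2\Big)^{1/2}\le C_0\log(em)\,|w|_1^{1-2\alpha}|w|_2^{2\alpha}.$$

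(R3) For each $\eta\in(0,1]$ there is a measurable map $\Psi$ from $\mathsf B$ to a separable Hilbert space, with $|\Psi|\le C_0\eta^{-C_0}$, such that for all $\sigma$,

$$\|\sigma\|\le\eta\,|\sigma|(\mathsf B)+\Big|\int\Psi\,d\sigma\Big|.$$

The rate will be set by (R2). The exponent in (R3) affects only constants.

**Proposition 2.** *The following measurements are regular.*

| | Measurement | Response space | Order $\alpha$ | $C_0$ depends on |
|---|---|---|---|---|
| (a) | $W_2^2$ | $\mathbb R^d$ | $\min\{1/2,2/d\}$ | $d$ |
| (b) | $K$, Lipschitz cost | $\mathbb R^d$ | $\min\{1/2,1/d\}$ | $d$, $\mathsf k$ |
| (c) | $K_\varepsilon$, quadratic cost, $\varepsilon>0$ | Hilbert | $1/2$ | $\varepsilon$ |
| (d) | A Lipschitz function of the two means | Hilbert | $1/2$ | the function |

Case (d) includes the value of information, with $Y$ the vector of payoffs of the alternatives.

### 3.2. Independent Proxies for Dependent Inputs

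We assume throughout that the law of $X$ is absolutely continuous with respect to $\mu^\otimes=\mu_1\times\dots\times\mu_n$. Then

$$\mathbb P(X_j\in dt\mid X_{<j}=x_{<j})=\ell_j(t\,|\,x_{<j})\,\mu_j(dt).$$

The analyst is assumed able to evaluate $\ell_j$ and to sample from these marginal and conditional laws. Define

$$\Lambda_A(x)=\prod_{j\in A}\max\{1,\ell_j(x_j\,|\,x_{<j})\},\qquad \kappa_A=\mathbb E\,\Lambda_A(X).$$

The inputs may be listed in any order.

**Example 3.** For independent inputs, $\kappa_A=1$ for every $A$. In general, the inequality $\max\{\ell,\ell^2\}\le\ell^2+1/4$ gives

$$\kappa_j\le\tfrac14+\iint\ell_j^2\,d\mu_j\,d\mathbb P_{X_{<j}}.$$

For a Gaussian copula the integral equals $1/v_j$, where $v_j$ is the variance of the $j$th normal score given the earlier ones. When all pairwise correlations equal $1/2$, we have $v_j\ge1/2$. Hence $\kappa_j\le9/4$ for every $j$ and $n$.

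We turn a vector $V\sim\mu^\otimes$ into an input vector by the following *acceptance rule*, applied for $j=1,\dots,n$ in turn:

- With probability $\min\{1,\ell_j(V_j\,|\,X_{<j})\}$, set $X_j=V_j$ and $I_j=1$.
- Otherwise set $I_j=0$ and draw $X_j$ from the law proportional to $(\ell_j(\cdot\,|\,X_{<j})-1)_+\,\mu_j$.

Let $u_A=\Lambda_A(X)\prod_{j\in A}I_j$. Let $p_A$ be the density of $X_A$ relative to the product of its marginals, so that $p_A=1$ for a single input.

**Lemma 4.** *The acceptance rule produces $X$ with the prescribed law. Moreover, $\mathbb Eu_A=1$, $\mathbb Eu_A^2=\kappa_A$, and for bounded measurable $f$,*

$$\mathbb E[u_Af(Y)\mid V_A]=p_A(V_A)\int f\,d\nu_{V_A}.\tag{1}$$

After weighting, conditioning on the independent proxy $V_i$ is therefore the same as conditioning on $X_i$. This holds for all $i$ at once.

### 3.3. Anchored Blocks

Fix an integer $D\ge1$. For $t=1,\dots,D$, put

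$$q_t=\frac{t^2}{D^2},\qquad c_t=2(-1)^{t-1}\binom{2D}{D+t}\Big/\binom{2D}{D}.$$

**Lemma 5.** *We have $|c_t|\le2$. The sums $\gamma_r=\sum_tc_tq_t^r$ satisfy $\gamma_0=1$ and $|\gamma_r|\le2De^{-D/2}$ for all integers $r\ge1$.*

**Definition 6.** A *block* of size $m$ consists of an anchor $Z\sim\mu^\otimes$ and $m$ runs, independent given $Z$. Each run is generated as follows.

1. Draw $T$ uniformly from $\{1,\dots,D\}$. Form a set $S$ by including each input independently with probability $q_T$.
2. Put $V_j=Z_j$ for $j\in S$, and draw $V_j$ afresh from $\mu_j$ for $j\notin S$.
3. Obtain $X$ from $V$ by the acceptance rule, and run the simulator at $X$.

For a group $A$, the run receives the weight

$$w_A=D\,c_T\,q_T^{-|A|}\,\mathbf 1\{A\subseteq S\}\,u_A,$$

and the block yields the signed measure $\sigma_m^A=m^{-1}\sum_{r=1}^mw_{A,r}\delta_{Y_r}$.

Only the weights depend on $A$. The runs are common to all groups.

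**Theorem 7.** *Assume (R2) and (R3). For every $n$, every simulator and every $A$ with $\kappa_A<\infty$,*

$$\mathbb E\big\|\sigma^A_m-p_A(Z_A)\,\nu_{Z_A}\big\|\le 6C_0\log(em)\,D^{|A|+1/2}\Big(\frac{\kappa_A}m\Big)^{\alpha}+5C_0D\sqrt{\kappa_A}\;e^{-D/(2C_0+2)}.$$

With $D$ of order $\log m$, one block thus recovers each of the $n$ conditional laws $\nu_{Z_i}$ at the rate $(\kappa_i/m)^\alpha$, up to logarithms.

To see why, consider the runs in which input $i$ is frozen at the anchor. A fraction $q$ of the other inputs is frozen too, which distorts the response. We would like to take $q=0$, but then input $i$ is never frozen. Because the anchor is random, the distortion is a polynomial in $q$ with orthogonal coefficients, whose total energy is bounded regardless of $n$. It can therefore be extrapolated to zero with exponentially small error.

## 4. Estimation

Let $\zeta$ be regular of order $\alpha$ and let $N\ge3$ be the budget. Take $D=\lceil(C_0+1)\log N\rceil$. Let $L$ be the largest integer with $(L+2)2^L\le N$, and put $M=2^L$. The design has the following independent parts:

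- $M$ ordinary Monte Carlo runs, whose responses have empirical law $\widehat\nu$;
- for each level $s=0,\dots,L$, a collection of $2^{L-s}$ blocks of size $2^s$.

It uses at most $N$ runs, and all input vectors can be drawn before the simulator is started.

We next extend $\zeta$ to signed measures. For $t\ge0$ and a probability measure $\rho$, put $\Phi(t\rho)=t\,\zeta(\widehat\nu,\rho)$. This map is $3C_0$-Lipschitz, as we check in the proof below. Let $\Phi$ also denote a measurable extension with the same constant, for instance

$$\Phi(\sigma)=\inf_{t,\rho}\big\{t\,\zeta(\widehat\nu,\rho)+3C_0\|\sigma-t\rho\|\big\}.$$

For block $b$ of level $s\ge1$, let $\Delta_{s,b}=\Phi(\sigma^A_{2^s})-\Phi(\sigma^A_{2^{s-1}})$, where the second measure uses the first half of the block. At level zero, let $\Delta_{0,b}=\Phi(\sigma_1^A)$. The estimate $\widehat\xi_A$ is

$$\sum_{s=0}^L2^{s-L}\sum_{b=1}^{2^{L-s}}\Delta_{s,b},\tag{2}$$

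clipped to $[-C_0,C_0]$.

**Theorem 8.** *Let $\zeta$ be regular of order $\alpha$. There is a constant $C$, depending only on $C_0$, such that*

$$\mathbb E\,|\widehat\xi_A-\xi_A|\le(C\log N)^{|A|+3}\Big(\frac{\kappa_A}{N}\Big)^{\alpha}\tag{3}$$

*for every number of inputs, every input law as in Section 3.2, every measurable simulator with values in $\mathsf B$, and every nonempty group $A$.*

By Proposition 2(c), the bound for entropic indices with quadratic cost involves neither the number of inputs nor the dimension of the response.

**Corollary 9.** *In the setting of Theorem 8, let $\delta\in(0,1)$ and repeat the design independently an odd number $R\ge8\log(n/\delta)$ of times. Let $\widetilde\xi_i$ be the median of the estimates of $\xi_i$. With probability at least $1-\delta$,*

$$|\widetilde\xi_i-\xi_i|\le4(C\log N)^4(\kappa_i/N)^\alpha\qquad\text{for all }i=1,\dots,n.$$

Some logarithmic growth in $n$ is unavoidable for simultaneous accuracy. If $Y$ equals one of $n$ independent fair signs, each run gives at most one bit about which sign it is.

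**Remark 10.** Two assumptions can be relaxed.

(i) If $\kappa_A$ is large or infinite, replace $u_A$ by $\min\{u_A,B\}$, where $B\ge1$. This weight has mean at most 1 and second moment at most $B$. The measure on the right of (1) loses expected mass $\mathbb E(u_A-B)_+\le\mathbb P(\Lambda_A(X)>B)$. The same proof then gives (3) with $B$ in place of $\kappa_A$, plus the term $3C_0\,\mathbb P(\Lambda_A(X)>B)$. Taking $B=\sqrt N$ gives consistency, uniformly over simulators, for every input law in Section 3.2.

(ii) For $W_2^2$, replacing $Y$ by another response $Y'$ changes $\sqrt{\xi_A}$ by at most $2(\mathbb E|Y-Y'|^2)^{1/2}$, by the triangle inequality. If $Y\in\mathbb R^d$ is unbounded and $\mathbb Ee^{|Y|}\le2$, project it on the ball of radius $\log N$ and rescale. The bound (3) then holds with two more logarithmic factors.

## 5. Lower Bounds

A *procedure* knows the input law, runs the simulator at $N$ points of its choice, and returns estimates $\widehat\xi_1,\dots,\widehat\xi_n$. It may be randomized. An *adaptive* procedure may choose each point after seeing earlier responses, whereas a *fixed design* may not. A *given-data* procedure uses $N$ independent draws from the input law. The *risk* of a procedure is

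$$\sup_g\,\max_i\,\mathbb E|\widehat\xi_i-\xi_i|,$$

where $g$ ranges over deterministic simulators with values in $\mathsf B$.

**Theorem 11.** *Let $\zeta=W_2^2$, $\mathsf B\subset\mathbb R^d$ and $\alpha=\min\{1/2,2/d\}$. There is $c_d>0$ such that the following hold for every $N\ge3$.*

*(i) For some pair of independent inputs, every adaptive procedure has risk at least $c_dN^{-\alpha}(\log N)^{-2}$.*

*(ii) For every even $G$ with $2\le G\le N$, there is an input law with $\max_i\kappa_i\le G$ for which every fixed design has risk at least $c_d(G/N)^\alpha(\log N)^{-2}$.*

*(iii) There is an input law with $\max_i\kappa_i\le4N^2$ for which every adaptive procedure has risk at least $1/2$.*

*(iv) For some pair of independent inputs, every given-data procedure has risk at least $1/2$.*

The input laws in (ii) and (iii) have many coordinates. Theorem 8 and part (ii) identify the minimax risk of fixed designs, over all $n$ and all laws with $\max_i\kappa_i\le G$, as $(G/N)^\alpha$ up to logarithms.

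The proof of (i) uses only one specified index. For independent inputs, an analyst who spent the whole budget adaptively on that index would gain at most logarithmic factors in the worst case.

## 6. Conclusions

For a bounded response and a known input law with bounded dependence coefficients, all first-order squared-Wasserstein indices can be estimated for nearly the worst-case cost of one. No regularity of the simulator is required. Finite-sample confidence bounds follow for the classical and the entropic indices. For the classical index, Theorem 11(iv) shows that a guarantee of this kind requires control of the design.

Several limitations remain. We count simulator runs only, and the post-processing must still be done for each input. The constants are not optimized, they grow quickly with $1/\varepsilon$ in the entropic case, and we report no numerical experiments. The logarithmic factors in the upper and lower bounds do not match. We also do not determine the best dependence on $\kappa$ for adaptive designs.

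## A. Proofs

**Proof of Proposition 2.** Each class below has a countable subclass that is sequentially dense for pointwise convergence, and so defines the same norm. The constants $C$ depend only on the quantities listed in the table.

*Cases (a) and (b).* Kantorovich duality gives $K(\nu,\rho)=\sup_h\{\int h\,d\nu+\int h^c\,d\rho\}$, with $h^c(y)=\inf_{z\in\mathsf B}\{\mathsf k(z,y)-h(z)\}$. Hence

$$|K(\nu,\rho)-K(\nu,\rho')|\le\sup_h\Big|\int h^c\,d(\rho-\rho')\Big|,$$

and similarly in the first argument.

In case (a), $h^c(y)=|y|^2-2\varphi(y)+\text{const}$, where $\varphi$ is convex and 1-Lipschitz with $\varphi(0)=0$. As in Chizat et al. (2020), let $\mathcal F$ consist of all such $\varphi$, together with $1$ and $|y|^2$. In case (b), $h^c$ is Lipschitz, and we take all 1-Lipschitz functions bounded by 1. This proves (R1).

The logarithm of the covering number of $\mathcal F$ in the uniform norm, at scale $\eta\le1$, is at most $C\eta^{-d/2}$ in case (a) (Bronshtein 1976). It is at most $C\eta^{-d}$ in case (b) (Kolmogorov and Tikhomirov 1959). In both cases it is at most $C\eta^{-1/\alpha}$.

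Replacing $\mathcal F$ by a minimal $\eta$-net changes the norm in (R2) by at most $\eta|w|_1$. The process $\sum_r\omega_rw_rf(y_r)$ has sub-Gaussian increments for the metric $|w|_2\|f-f'\|_\infty$. Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.5) shows that the $L^2$ norm of its largest absolute value on the net is at most

$$C|w|_2\int_0^1\max\{t,\eta\}^{-1/(2\alpha)}\,dt\le C|w|_2\,\eta^{1-1/(2\alpha)}\log(e/\eta).$$

Taking $\eta=(|w|_2/|w|_1)^{2\alpha}\in[m^{-\alpha},1]$ proves (R2).

For (R3), partition $\mathsf B$ into $J\le C\eta^{-d}$ cells $E_j$ of diameter at most $\eta/2$. All functions in $\mathcal F$ are 2-Lipschitz, so $\|\sigma\|\le\eta|\sigma|(\mathsf B)+\sum_j|\sigma(E_j)|$. By the Cauchy–Schwarz inequality, we may take $\Psi=\sqrt J\,(\mathbf 1_{E_j})_{j\le J}$.

*Case (c).* Dimension-free rates for a single entropic cost are due to Rigollet and Stromme (2025); here we need the three properties of Definition 1. We have $0\le K_\varepsilon\le4$. Optimizing one potential in the dual formula (Borgonovo et al. 2024, Equation (9)) gives

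$$K_\varepsilon(\nu,\rho)=\sup_h\Big\{\int h\,d\nu-\varepsilon\int\log\Big(\int e^{(h(z)-|y-z|^2)/\varepsilon}\,d\nu(z)\Big)d\rho(y)\Big\}.$$

Up to an additive constant, the function integrated against $\rho$ is $|y|^2-2f_\lambda(y)$, where $\lambda$ is a probability measure on $\mathsf B$ and

$$f_\lambda=\frac\varepsilon2\log\phi_\lambda,\qquad\phi_\lambda(y)=\int e^{2\langle y,z\rangle/\varepsilon}\,d\lambda(z).$$

Since $|f_\lambda|\le1$ and $K_\varepsilon$ is symmetric, (R1) holds with $\mathcal F=\{1,|y|^2\}\cup\{f_\lambda\}$.

Put $b=e^{2/\varepsilon}$ and $\psi(y)=\bigoplus_{r\ge0}(2/\varepsilon)^{r/2}y^{\otimes r}/\sqrt{r!}$. Then $\langle\psi(y),\psi(z)\rangle=e^{2\langle y,z\rangle/\varepsilon}$ and $|\psi|^2\le b$. The vectors

$$\chi(y)=\big(1,\;b^{-1/2}\psi(y)\big),\qquad v_\lambda=\Big(1,\;-b^{-1/2}\!\int\psi\,d\lambda\Big)$$

have norm at most $\sqrt2$. With $t_\lambda(y)=\langle\chi(y),v_\lambda\rangle$, we have

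$$t_\lambda=1-\phi_\lambda/b\in[0,1-b^{-2}],\qquad f_\lambda=1+\frac\varepsilon2\log(1-t_\lambda).$$

On this interval, $\log(1-t)$ is $b^2$-Lipschitz and vanishes at zero. The contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) gives

$$\mathbb E\sup_\lambda\Big|\sum_r\omega_rw_r\log(1-t_\lambda(y_r))\Big|^2\le4b^4\,\mathbb E\sup_\lambda\Big|\Big\langle\sum_r\omega_rw_r\chi(y_r),v_\lambda\Big\rangle\Big|^2\le16b^4|w|_2^2.$$

The functions $1$ and $|y|^2$ each contribute at most $|w|_2$ to the $L^2$ norm, so (R2) follows.

For (R3) we approximate by polynomials in the features, as in Shalev-Shwartz et al. (2011). Truncating the series $f_\lambda=1-\frac\varepsilon2\sum_{r\ge1}t_\lambda^r/r$ at some order $P\le C\log(e/\eta)$ leaves a uniform error of at most $\eta$. The truncated sum is the inner product of $\bigoplus_{r=0}^P\chi(y)^{\otimes r}$ with a vector of norm at most $C2^{P/2}$. Thus (R3) holds with

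$$\Psi(y)=C2^{P/2}\Big(|y|^2,\ \bigoplus_{r=0}^P\chi(y)^{\otimes r}\Big),$$

whose norm is at most $C2^P\le C\eta^{-C}$.

*Case (d).* Take the constant 1 and the linear forms of norm at most one. Then (R1) holds, and $\|\sigma\|\le|\int(1,y)\,d\sigma|$ gives (R2) and (R3). □

**Proof of Lemma 4.** The proxy $V_j$ is independent of $(X_{<j},I_{<j})$, and $\int(1-\ell_j)_+\,d\mu_j=\int(\ell_j-1)_+\,d\mu_j$. Therefore

$$\mathbb P(X_j\in dt,\ I_j=1\mid X_{<j},I_{<j})=\min\{1,\ell_j\}\,\mu_j(dt),$$

$$\mathbb P(X_j\in dt,\ I_j=0\mid X_{<j},I_{<j})=(\ell_j-1)_+\,\mu_j(dt).$$

These two measures add up to $\ell_j\mu_j$. Multiplying over $j$ shows that $X$ has the prescribed law. It also shows that, given $X$, the $I_j$ are independent with success probabilities $1/\max\{1,\ell_j\}$. Hence $\mathbb E[u_A\mid X]=1$ and $\mathbb E[u_A^2\mid X]=\Lambda_A(X)$.

Whenever $u_A\ne0$ we have $V_A=X_A$. So, for every bounded measurable $\varphi$,

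$$\mathbb E[u_A\varphi(V_A)f(Y)]=\mathbb E[u_A\varphi(X_A)f(Y)]=\mathbb E[\varphi(X_A)f(Y)]=\mathbb E\Big[\varphi(V_A)\,p_A(V_A)\int f\,d\nu_{V_A}\Big].$$

This is (1). □

**Proof of Lemma 5.** The difference of order $2D$ annihilates polynomials of lower degree. Thus

$$\sum_{t=-D}^D(-1)^t\binom{2D}{D+t}t^{2r}=0\qquad(0\le r<D),$$

which gives $\gamma_0=1$ and $\gamma_r=0$ for $1\le r<D$. Next,

$$\frac{|c_t|}2=\prod_{j=1}^t\Big(1-\frac t{D+j}\Big)\le e^{-t^2/(2D)}=e^{-Dq_t/2}.$$

The function $qe^{-q/2}$ increases on $[0,1]$. For $r\ge D$ it follows that $|c_t|q_t^r\le2(q_te^{-q_t/2})^D\le2e^{-D/2}$. Summing over $t$ completes the proof. □

**Proof of Theorem 7.** Write $k=|A|$, $\kappa=\kappa_A$ and $\sigma_m=\sigma_m^A$. Put

$$\bar\sigma=\mathbb E[w_A\delta_Y\mid Z],\qquad\sigma^*=p_A(Z_A)\,\nu_{Z_A}.$$

*Step 1: moments of the weights.* Given $(T,S)$, the vector $V$ has law $\mu^\otimes$. Hence $u_A$ is independent of $(T,S)$. Since $\mathbb P(A\subseteq S\mid T)=q_T^k$, Lemmas 4 and 5 give

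$$\mathbb E|w_A|=\sum_t|c_t|\le2D,\qquad\mathbb Ew_A^2=\kappa D\sum_tc_t^2q_t^{-k}\le4\kappa D^{2k+1}\sum_tt^{-2}\le7\kappa D^{2k+1}.\tag{4}$$

*Step 2: extrapolation error.* Let $\Psi$ be bounded and Hilbert-valued, and set $H(v)=\mathbb E[u_A\Psi(Y)\mid V=v]$. By Jensen's inequality, $\int|H|^2\,d\mu^\otimes\le\kappa\sup|\Psi|^2$.

Since $\mu^\otimes$ is a product measure, $H$ has an orthogonal decomposition $H=\sum_BH_B$ over subsets $B$ of the inputs (Efron and Stein 1981, applied to each coordinate of $H$). Integrating out the variables outside a set $S$ leaves $\sum_{B\subseteq S}H_B$. In particular, $\mathbb E[H(V)\mid Z,T,S]=\sum_{B\subseteq S}H_B(Z)$. Also,

$$q_T^{-k}\,\mathbb P(A\cup B\subseteq S\mid T)=q_T^{|B\setminus A|}.$$

Averaging over $S$ and $T$ gives the first identity below, and (1) gives the second:

$$\int\Psi\,d\bar\sigma=\sum_B\gamma_{|B\setminus A|}H_B(Z),\qquad\int\Psi\,d\sigma^*=\sum_{B\subseteq A}H_B(Z).$$

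By orthogonality and Lemma 5,

$$\mathbb E\Big|\int\Psi\,d(\bar\sigma-\sigma^*)\Big|^2=\sum_{B\not\subseteq A}\gamma^2_{|B\setminus A|}\,\mathbb E|H_B(Z)|^2\le4D^2e^{-D}\kappa\sup|\Psi|^2.$$

The expected total variation of $\bar\sigma-\sigma^*$ is at most $2D+1$. Apply (R3) with $\eta=e^{-D/(2C_0+2)}$, for which $e^{-D/2}\eta^{-C_0}=\eta$. We obtain

$$\mathbb E\|\bar\sigma-\sigma^*\|\le(2D+1)\eta+2C_0D\sqrt\kappa\,\eta\le5C_0D\sqrt\kappa\,\eta.\tag{5}$$

*Step 3: sampling error.* Let $p=1/(1-\alpha)\in(1,2]$, so that $(1-2\alpha)p+\alpha p=1$. Let $w$ be the vector of the $m$ weights. Hölder's inequality and (4) give

$$\Big(\mathbb E\big[|w|_1^{(1-2\alpha)p}|w|_2^{2\alpha p}\big]\Big)^{1/p}\le(\mathbb E|w|_1)^{1-2\alpha}(\mathbb E|w|_2^2)^\alpha\le3D^{k+1/2}\kappa^\alpha m^{1-\alpha}.\tag{6}$$

Given $Z$, the runs are independent and identically distributed. Symmetrizing conditionally on $Z$, and then using (R2) and (6), we get

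$$\big(\mathbb E\|\sigma_m-\bar\sigma\|^p\big)^{1/p}\le\frac2m\Big(\mathbb E\Big\|\sum_r\omega_rw_r\delta_{Y_r}\Big\|^p\Big)^{1/p}\le6C_0\log(em)\,D^{k+1/2}\Big(\frac\kappa m\Big)^\alpha.\tag{7}$$

The theorem follows from (5) and (7). □

**Proof of Theorem 8.** Keep the notation of the previous proof. Constants $C$ now depend only on $C_0$. If $\kappa>N$, the claim follows from clipping. Assume then that $\kappa\le N$. Clipping cannot increase the error, so we study the sum $\Xi$ in (2).

*Step 1: the extension.* Let $\rho,\rho'$ be probability measures, let $t,t'\ge0$, and put $\delta=\|t\rho-t'\rho'\|$. Since $1\in\mathcal F$, we have $|t-t'|\le\delta$, and hence $t'\|\rho-\rho'\|\le2\delta$. By (R1),

$$|t\,\zeta(\widehat\nu,\rho)-t'\zeta(\widehat\nu,\rho')|\le3C_0\delta.$$

The infimum in Section 4 is therefore a $3C_0$-Lipschitz extension, and $\Phi(0)=0$. By (R3), the finite measures are separable for $\|\cdot\|$. The infimum can thus be taken over a countable set, and is measurable.

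*Step 2: fluctuation.* Condition on $\widehat\nu$, which is independent of the blocks. For $s\ge1$,

$$|\Delta_{s,b}|\le3C_0\big(\|\sigma_{2^s}-\bar\sigma\|+\|\sigma_{2^{s-1}}-\bar\sigma\|\big),$$

while $|\Delta_{0,b}|\le3C_0|w_A|$. By (7), and by (6) with $m=1$,

$$\big(\mathbb E[|\Delta_{s,b}|^p\mid\widehat\nu]\big)^{1/p}\le\Gamma\,2^{-s\alpha},\qquad\Gamma=C\log(eM)\,D^{k+1/2}\kappa^\alpha.$$

For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) prove that $\mathbb E|\sum U_j|^p\le2\sum\mathbb E|U_j|^p$. Centering multiplies a $p$th moment by at most $2^p\le4$. Since $p-1=\alpha p$,

$$\mathbb E\big|\Xi-\mathbb E[\Xi\mid\widehat\nu]\big|^p\le8\,\Gamma^p\sum_{s=0}^L2^{(s-L)(p-1)}2^{-s\alpha p}=8(L+1)\,\Gamma^pM^{-\alpha p}.\tag{8}$$

*Step 3: bias.* The expectations of the levels telescope, so $\mathbb E[\Xi\mid\widehat\nu]=\mathbb E[\Phi(\sigma_M)\mid\widehat\nu]$. By the definition of $p_A$,

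$$\mathbb E[\Phi(\sigma^*)\mid\widehat\nu]=\int\zeta(\widehat\nu,\nu_{x_A})\,d\mathbb P_{X_A}(x_A).$$

By (R1), this differs from $\xi_A$ by at most $C_0\|\widehat\nu-\nu\|$. Symmetrization and (R2) give $\mathbb E\|\widehat\nu-\nu\|\le2C_0\log(eM)M^{-\alpha}$.

The choice of $D$ gives $\sqrt\kappa\,e^{-D/(2C_0+2)}\le\sqrt{\kappa/N}\le(\kappa/M)^\alpha$. Theorem 7 therefore yields

$$\mathbb E\big|\mathbb E[\Xi\mid\widehat\nu]-\xi_A\big|\le3C_0\,\mathbb E\|\sigma_M-\sigma^*\|+C_0\,\mathbb E\|\widehat\nu-\nu\|\le C\,\Gamma M^{-\alpha}.\tag{9}$$

By (8) and (9), $\mathbb E|\Xi-\xi_A|\le C(L+1)^{1-\alpha}\Gamma M^{-\alpha}$. Maximality of $L$ gives $M>N/(2L+6)$. Finally, $D$, $L+3$ and $\log(eM)$ are all at most $C\log N$. This proves (3). □

**Proof of Corollary 9.** By Markov's inequality, each repetition violates the stated bound for input $i$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-R/8}\le\delta/n$. A union bound over the inputs completes the proof. □

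**Proof of Theorem 11.** We compare two priors on the simulator. Suppose that a target $\vartheta$ lies in $[0,b]$ under both, and that the two laws of the observations are at total variation distance at most $\beta$. Clipping an estimate to $[0,b]$ and using the triangle inequality gives

$$\mathbb E_0|\widehat\vartheta-\vartheta|+\mathbb E_1|\widehat\vartheta-\vartheta|\ge|\mathbb E_0\vartheta-\mathbb E_1\vartheta|-b\beta.\tag{10}$$

For (i) and (ii) we use priors with matching moments, following Lepski et al. (1999) and, for Wasserstein distances, Liang (2019).

*Step 1: input laws.* Let $G$ be even, and let $U$ be uniform on a set of $GW$ seeds, where $W$ will be large. A *labelling* is a map $\tau$ from the seeds to $\{\pm1,\dots,\pm G/2\}$ that takes each value $W$ times. We use two input laws.

- **Law I.** Fix a labelling $\tau$. The two inputs are $X_\tau=\tau(U)$ and the position of $U$ among the seeds with that label. They are independent.
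- **Law II.** There is one input $X_\tau=\tau(U)$ for every labelling $\tau$. Each is uniform on $G$ values, so $\ell_\tau\le G$ and $\kappa_\tau\le G$.

In both cases the input vector determines $U$. Any table indexed by seeds therefore defines a deterministic simulator, which we set to zero off the support.

Under Law II, our priors first draw $\tau$ uniformly at random. The risk is at least the prior mean of $|\widehat\xi_\tau-\xi_\tau|$. We apply (10) with $\tau$ included among the observations, although the choice of runs cannot use it.

*Step 2: simulators for (i) and (ii).* For an integer $Q\ge1$, take from a cubic grid $Q$ pairs of points $y_j^\pm\in\mathsf B$. We choose them so that all $2Q$ points are at mutual distance at least $h$, each pair is at distance exactly $h$, and $h\ge c\,Q^{-1/d}$, with $c$ depending only on $d$.

Put $J=GQ/2$, assume $J\le N$, and let $a=\sqrt{J/N}$. Take $J$ parameters $\theta_{x,j}\in[-a,a]$, indexed by positive labels $x$ and $j\le Q$, and set $\theta_{-x,j}=-\theta_{x,j}$. Define

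$$\rho_x(y_j^\pm)=\frac{1\pm\theta_{x,j}}{2Q},$$

and draw the table entries independently, with $g(u)\sim\rho_{\tau(u)}$.

The average of the $\rho_x$ is uniform on the $2Q$ points. Transporting it to $\rho_x$ moves mass at least $\sum_j|\theta_{x,j}|/(2Q)$ over distance at least $h$, and moves within pairs attain this bound. The index of this family of conditional laws is thus

$$\vartheta=\frac{h^2}{2J}\sum_{x>0}\sum_j|\theta_{x,j}|\in[0,\,h^2a/2].$$

The actual conditional laws of the response are empirical measures of $W$ draws from the $\rho_x$. They live on a fixed finite set, so $\mathbb E|\xi_\tau-\vartheta|\to0$ as $W\to\infty$, uniformly in $\theta$ and $\tau$. It suffices to bound the error in estimating $\vartheta$.

*Step 3: priors.* Let $R$ be the smallest positive even integer with $R!\ge2N^2R^4$, so that $R\le C\log N$. With $\Theta$ uniform on $\{1,\dots,R\}$, let the $J$ parameters be independent copies of

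$$a\sin\frac{2\Theta\pi}R\quad\text{under prior 0},\qquad a\sin\frac{(2\Theta+1)\pi}R\quad\text{under prior 1}.$$

For $r<R$, the function $\sin^r$ is a trigonometric polynomial of degree less than $R$, so the two $r$th moments agree. The mean absolute values are $\frac{2a}R\cot\frac\pi R$ and $\frac{2a}R\csc\frac\pi R$. Hence

$$|\mathbb E_0\vartheta-\mathbb E_1\vartheta|=\frac{h^2a}2\cdot\frac2R\tan\frac\pi{2R}\ge\frac{h^2a}2\cdot\frac\pi{R^2}.\tag{11}$$

*Step 4: distance between the observations.* Consider a fixed design under Law II, and condition on its random choices. It visits at most $N$ distinct seeds. A seed with label $\pm x$ returns a pair index $j$ and a sign. Multiplied by the sign of the label, this sign has mean $\theta_{x,j}$.

The joint law of $\tau$ and the pair indices does not depend on $\theta$. Condition on them, and let $n_{x,j}$ be the number of signs attached to $\theta_{x,j}$. These groups of signs are independent under each prior. Relative to fair signs, one group has density

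$$\mathbb E\prod_r(1+\theta_{x,j}\,\omega_r)=\sum_B\mathbb E\big[\theta_{x,j}^{|B|}\big]\prod_{r\in B}\omega_r.$$

By the Cauchy–Schwarz inequality and Parseval's identity, its two laws are at total variation distance at most

$$\Big(\sum_{r\ge R}\binom{n_{x,j}}ra^{2r}\Big)^{1/2}.$$

Any $r$ distinct seeds all fall in group $(x,j)$ with probability at most $(2/G)^rQ^{-r}=J^{-r}$. Thus $\mathbb E\binom{n_{x,j}}ra^{2r}\le1/r!$. Summing over the groups and using Jensen's inequality,

$$\beta\le J\Big(\sum_{r\ge R}\frac1{r!}\Big)^{1/2}\le N\sqrt{2/R!}\le R^{-2}.$$

The same bound holds for an adaptive procedure under Law I with $G=2$. There is then only one positive label. Given $\theta$, each new seed returns an independent pair index and corrected sign, with a law that does not depend on the seed chosen. The observations can therefore be generated from $N$ independent such draws by a rule that does not involve $\theta$. The preceding calculation applies to these draws.

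*Step 5: conclusion of (i) and (ii).* By (10) and (11), one of the two mean errors for $\vartheta$ is at least $(\pi-1)h^2a/(4R^2)$. For $d\le4$, take $Q=1$, so that $h^2a\ge c\sqrt{G/N}$. For $d>4$, take $Q=\lfloor2N/G\rfloor$, so that $a^2\ge1/2$ and $h^2a\ge c(G/N)^{2/d}$. Choosing $W$ large proves both parts.

*Step 6: parts (iii) and (iv).* Take $G=4N^2$, and let the response be a sign times a fixed unit vector. Under prior 0, every seed has an independent fair sign. Under prior 1, every label has an independent fair sign, which its seeds inherit. Then $\xi_\tau\in[0,2]$, and $\mathbb E_0\xi_\tau\to0$ as $W\to\infty$. Under prior 1 the response is a function of $X_\tau$, so $\xi_\tau$ is twice its variance and $\mathbb E_1\xi_\tau=2-2/G$.

The two experiments can be coupled so that they agree until two distinct visited seeds share a label. Under prior 0 and Law II, the seeds chosen by an adaptive procedure are independent of $\tau$. This event then has probability at most $\binom N2/G\le1/8$. The same bound holds for a given-data procedure under Law I.

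For large $W$, (10) shows that the two mean errors add up to more than one. This proves (iii) and (iv). □
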